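# The Evaluation Complexity of Jointly Strongly Monotone Second-Order Cone Complementarity Problems with One Monotone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of $F$ and $G$ are needed to solve the complementarity problem over an infinite-dimensional second-order cone. We assume that $F$ is $\gamma$-Lipschitz and $\eta$-strongly monotone with $\eta\ge0$, that $G$ is $\delta$-Lipschitz, and that the pair is $\rho$-jointly strongly monotone. Put $\kappa=\gamma\delta/\rho$ and $\kappa_F=\gamma/\eta$. For $\kappa\ge 8$ and relative accuracy $\varepsilon\le 1/2$, the worst-case number of evaluations is of exact order
$$\kappa\,\min\{\kappa,\kappa_F\}^2\,\log(1/\varepsilon).$$
It can therefore be cubic in $\kappa$, whereas it is linear in $\kappa$ when $F$ is the identity. The lower bound holds for randomized derivative-free methods on affine problems. It also holds for deterministic methods using derivatives of all orders, including descent methods for merit functions, on $C^\infty$ problems with no prescribed bound on higher derivatives. A deterministic derivative-free method attains the bound.

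**Keywords:** Complementarity; Hilbert space; Joint monotonicity; Lower bound; Merit function; Second-order cone.

## 1. INTRODUCTION

Consider an infinite-dimensional real Hilbert space $\mathcal H$, a second-order cone $\mathbb K\subset\mathcal H$, and mappings $F,G:\mathcal H\to\mathcal H$. The problem CP$(\mathbb K,F,G)$ asks for $\zeta\in\mathcal H$ with
$$F(\zeta)\in\mathbb K,\qquad G(\zeta)\in\mathbb K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Merit functions for (1) were studied by Chiang, Pan and Chen [3] and by Sun and Chen [11]. In [11, Propositions 4.1 and 4.2], unique solvability and global error bounds are obtained when $F$ and $G$ are Lipschitz with constants $\gamma$ and $\delta$, $F$ is $\eta$-strongly monotone, and the pair is $\rho$-jointly strongly monotone. The solution is constructed by a fixed-point iteration of Noor's type [8]. That argument also needs
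$$\sqrt{1-2\eta+\gamma^2}+\sqrt{\gamma^2-2\tau\rho+\tau^2\delta^2}<1 \tag{2}$$
for some $\tau>0$. Define
$$\kappa=\frac{\gamma\delta}{\rho},\qquad \kappa_F=\frac{\gamma}{\eta}\in[1,\infty],\qquad \chi=\kappa\min\{\kappa,\kappa_F\}^2 .$$
The two roots in (2) are at least $1-\eta$ and $\sqrt{\gamma^2-\rho^2/\delta^2}$. Hence (2) forces $\kappa^{-2}+\kappa_F^{-2}>1$, so one of the two condition numbers must be below $\sqrt2$. This article asks how fast any method, based on a merit function or not, can solve (1) when both are large.

When $F$ is the identity, (1) is a strongly monotone variational inequality, and the optimal order is known to be $\kappa\log(1/\varepsilon)$; see [1, 4, 7, 13]. To our knowledge, this is also the best lower bound previously available for two mappings. For jointly monotone pairs, solvability has been studied by Pang and Yao [9], and He [5] gave an implicit method that solves a nonlinear equation at each step.

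A natural explicit approach is to solve the variational inequality for $G\circ F^{-1}$, inverting $F$ in an inner loop. The condition number of $G\circ F^{-1}$ is at most $\kappa\min\{\kappa,\kappa_F\}$, and an inversion costs about $\min\{\kappa,\kappa_F\}$ evaluations. Up to logarithms, the total is $\chi$.

Our main result is that none of these factors can be saved. In Section 3 we show that, for $\eta\geq0$ and $\kappa\ge8$, relative accuracy $\varepsilon$ requires at least
$$2^{-22}\chi\ln(1/\varepsilon)-1$$
evaluations in the worst case. We prove this for randomized derivative-free methods on affine problems, and for deterministic methods with derivatives on $C^\infty$ problems whose higher derivatives are unrestricted. In Section 4 we show that $836\,\chi\lceil\log_2(1/\varepsilon)\rceil$ evaluations suffice, without (2). Since at least one evaluation is needed, the bounds agree up to an absolute constant for $\varepsilon\le1/2$. Section 4 also shows how far below zero $\eta$ can be taken.

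Deriving lower bounds from normal operators with a prescribed spectrum is an established idea [1, 7]. So is the use of rotation invariance to control adaptive randomized queries [2]. The new ingredient is the pair of rational functions in Lemma 3.1, in which a zero of the symbol of $F$ cancels a pole of the symbol of $G\circ F^{-1}$.

In what follows, $x_+$ is the projection of $x$ onto $\mathbb K$, $P_S$ is the orthogonal projection onto a subspace $S$, and $A^*$ is the adjoint of $A$. For two points $\zeta,\zeta'$ we abbreviate $\Delta\zeta=\zeta-\zeta'$ and $\Delta F=F(\zeta)-F(\zeta')$. A mapping $\Phi$ is *$s$-expanding* if $\|\Delta\Phi\|\ge s\|\Delta\zeta\|$ for all pairs of points.

## 2. PRELIMINARIES

This section fixes the problem class and the model of computation, and records two known facts. For a unit vector $e\in\mathcal H$, the second-order cone is
$$\mathbb K=\{x'+te\mid x'\perp e,\ t\ge\|x'\|\}.$$
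It is closed, convex and self-dual.

**Definition 2.1.** Let $\gamma,\delta>0$, $\eta\le\gamma$ and $0<\rho\le\gamma\delta$. The class $\mathcal P=\mathcal P(\gamma,\delta,\eta,\rho)$ consists of the pairs $(F,G)$ such that, for all $\zeta,\zeta'$,
$$\|\Delta F\|\le\gamma\|\Delta\zeta\|,\qquad \|\Delta G\|\le\delta\|\Delta\zeta\|,$$
$$\langle\Delta F,\Delta\zeta\rangle\ge\eta\|\Delta\zeta\|^2,\qquad \langle\Delta F,\Delta G\rangle\ge\rho\|\Delta\zeta\|^2 .$$

We assume $\eta\ge0$ except in Proposition 4.2. Two solutions of (1) satisfy $\langle\Delta F,\Delta G\rangle\le0$, so there is at most one solution $\zeta^*$.

Replacing $(F,G)$ by $(F/\gamma,G/\delta)$ changes neither $\zeta^*$ nor the condition numbers. **All proofs therefore assume $\gamma=\delta=1$.** We then write
$$\sigma=\max\{\eta,\rho\}\le1,\qquad\text{so that}\qquad \chi=\frac1{\rho\sigma^2}.$$
By the Cauchy–Schwarz inequality, $F$ is $\sigma$-expanding.

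**Definition 2.2.** A *method with $N$ evaluations* chooses points $\zeta_1,\dots,\zeta_N$ in turn and then outputs a point $\hat\zeta$. Each choice is an arbitrary Borel function of the earlier answers. The method knows $\mathbb K$ and the four parameters.

(a) For a *derivative-free* method, the answer at $\zeta_k$ is $(F(\zeta_k),G(\zeta_k))$.

(b) For a method *with derivatives*, applied to $C^\infty$ mappings, the answer also contains all Fréchet derivatives of $F$ and $G$ at $\zeta_k$.

(c) A *randomized* method may also use a random seed independent of the problem.

The output has *relative accuracy* $\varepsilon$ if $\|\hat\zeta-\zeta^*\|\le\varepsilon\|\zeta^*\|$.

Part (b) covers gradient and Newton methods for any merit function $\Psi(F(\zeta),G(\zeta))$. It also covers methods using the direction in [11, Proposition 3.4(c)].

**Property 2.1.** *Let $U$ be a Haar-distributed orthogonal operator on a finite-dimensional space. Suppose that finitely many products $Uv$ or $U^{-1}v$ are computed adaptively. Let $D$ be the span of the vectors $v$ from products of the first kind and the vectors $U^{-1}v$ from products of the second kind. Conditionally on the history, $U$ is uniformly distributed among the orthogonal operators having the observed restriction to $D$.*

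This standard fact follows by induction on the number of products from the invariance of Haar measure.

The second fact concerns the fast extragradient method of Lee and Kim, which builds on work of Yoon and Ryu [12]. We include the proof because [6] is set in $\mathbb R^d$.

**Property 2.2** ([6, Theorem 4.1]). *Let $T:\mathcal H\to\mathcal H$ be monotone and 1-Lipschitz, with $T(z^*)=0$. Put $h_k=z_0-z_k$ and*
$$z_{k+1/2}=z_k+\frac{h_k-kT(z_k)}{k+1},\qquad z_{k+1}=z_k+\frac{h_k}{k+1}-T(z_{k+1/2}).$$
*Then $\|T(z_k)\|\le2\|z_0-z^*\|/k$ for $k\ge1$.*

*Proof.* Write $T_k=T(z_k)$ and $V_k=\frac{k^2}2\|T_k\|^2-k\langle T_k,h_k\rangle$. We have
$$(k+1)(z_{k+1}-z_k)=h_k-(k+1)T_{k+1/2},\qquad k(z_{k+1}-z_k)=h_{k+1}-(k+1)T_{k+1/2}.$$
Expanding with these identities gives
$$\begin{aligned}V_k-V_{k+1}={}&k(k+1)\langle T_{k+1}-T_k,z_{k+1}-z_k\rangle\\&+\tfrac{(k+1)^2}{2}\big(\|z_{k+1}-z_{k+1/2}\|^2-\|T_{k+1}-T_{k+1/2}\|^2\big)\ge0.\end{aligned}$$
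Thus $V_k\le V_0=0$, and $\frac k2\|T_k\|^2\le\langle T_k,z_0-z_k\rangle\le\langle T_k,z_0-z^*\rangle$. □

## 3. LOWER BOUNDS

The hard problems in this section have linear parts $a(U)$ and $b(U)$, where $U$ is orthogonal. One evaluation advances by only one power of $U$, while the solution is a slowly converging series in $U$. Two lemmas prepare the construction.

**Lemma 3.1.** *Let $0<\rho\le1/8$ and $\rho\le\sigma\le1$. Put*
$$(s,\alpha)=\begin{cases}(16\sigma,\,3/4)&\text{if }\sigma\le1/128,\\(1,\,1)&\text{if }\sigma>1/128.\end{cases}$$
*There are $r\in(0,1)$, an integer $L\ge0$ and real Laurent polynomials*
$$a(\lambda)=\sum_{i=-L}^{1}a_i\lambda^i,\qquad c(\lambda)=\sum_{i=-L}^{0}c_i\lambda^i,\qquad b(\lambda)=(1-r\lambda)c(\lambda)$$
*with the following properties.*

(a) *On the unit circle, $\operatorname{Re}a\ge s$, $|a|\le\alpha$, $|b|\le3/4$ and $\operatorname{Re}(\bar ab)\ge3\rho/2$.*

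(b) *$\ln(1/r)\le2^{22}\rho\sigma^2$.*

*Proof.* In both cases below we obtain
$$r=\frac{1-x}{1+x},\qquad 0<x\le\min\{1/2,\ 2^{20}\rho\sigma^2\}. \tag{3}$$
This implies (b), because $\ln(1/r)\le2x/(1-x)\le4x$.

*Case 1: $\sigma>1/128$.* Take $a=1$, $c=\frac38+\rho$ and $x=8\rho/3$. Then (3) holds, and $b(\lambda)=(\frac38+\rho)-(\frac38-\rho)\lambda$ satisfies (a).

*Case 2: $\sigma\le1/128$.* Put $\mu=1/(128\sigma)$, so that $1\le\mu\le1/(128\rho)$. Define
$$\varphi(w)=\frac{(w-1)(w+2)}{4(w^2+\mu w-1)},\qquad M(w)=32\rho+\frac{\mu w}{(1-w)(1+2w)} .$$

We first estimate these functions at $w=\mathrm it$ with $t$ real. Let $W=(1+t^2)^2+\mu^2t^2$. Since $\mu\ge1$,
$$\operatorname{Re}\varphi=\frac{(1+t^2)(2+t^2)+\mu t^2}{4W}\ge\frac1{4\mu}=32\sigma,\qquad |\varphi|^2=\frac{(1+t^2)(4+t^2)}{16W}\le\frac14. \tag{4}$$
Moreover,
$$\operatorname{Re}M-32\rho=\frac{\mu t^2}{(1+t^2)(1+4t^2)},\qquad |M-32\rho|^2=\frac{\mu^2t^2}{(1+t^2)(1+4t^2)}.$$
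The ratio $(4+t^2)/(1+4t^2)$ lies in $[1/4,4]$. Hence $|\varphi(M-32\rho)|^2\le4\mu^2t^2/(16W)\le1/4$, and
$$|\varphi M|\le\tfrac12+16\rho\le\tfrac58. \tag{5}$$
Since $\mu/4\ge32\rho\mu^2$, we also obtain
$$\operatorname{Re}(\bar\varphi\cdot\varphi M)=|\varphi|^2\operatorname{Re}M\ge\frac{32\rho(1+t^2)^2+\mu t^2/4}{16W}\ge2\rho. \tag{6}$$

Next we locate poles and zeros. The zero of $\varphi$ at $1$ cancels the pole of $M$ there. Thus the only possible pole of $\varphi$ or $\varphi M$ in $\operatorname{Re}w\ge0$ is a simple one at the positive root $p$ of $w^2+\mu w-1$. Both functions are finite at infinity, and
$$p=\frac1{p+\mu}<\frac1\mu .$$
The function $M$ vanishes at the positive root $w_0$ of $2w^2-(1+\frac{\mu}{32\rho})w-1$, and
$$w_0>\frac{\mu}{64\rho}\ge2.$$
Therefore $x=p/w_0$ satisfies $x<1/2$ and $x<64\rho/\mu^2=2^{20}\rho\sigma^2$. Define $r$ by (3).

The substitution $w(\lambda)=p(\lambda+1)/(\lambda-1)$ maps the exterior of the unit disc onto the right half-plane. It sends $\infty$ to $p$ and $1/r$ to $w_0$. Consequently, the real rational functions
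$$a^\circ(\lambda)=\varphi(w(\lambda)),\qquad c^\circ(\lambda)=\frac{(\varphi M)(w(\lambda))}{1-r\lambda}$$
have no finite pole with $|\lambda|\ge1$. At infinity, $a^\circ$ has at most a simple pole and $c^\circ$ is finite. Their Laurent series thus have the forms $\sum_{i\le1}a_i\lambda^i$ and $\sum_{i\le0}c_i\lambda^i$, and converge uniformly on the unit circle. The bounds (4)–(6) are strictly stronger than those in (a). Truncating both series at $i=-L$, with $L$ large, finishes the proof. □

Call $Uv$ a *forward* product and $U^{-1}v$ a *backward* product. The next lemma shows that, in high dimension, only forward products help to approximate a power series in $U$.

**Lemma 3.2.** *Fix $r\in(0,1)$ and integers $N,N'\ge0$. Let $E$ be a Euclidean space of dimension $d$, let $q\in E$ be a unit vector, and let $U$ be a Haar-distributed orthogonal operator on $E$. Put*
$$\xi=\sqrt{1-r^2}\sum_{j\ge0}r^jU^jq.$$
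*Suppose that a randomized procedure, which may depend on $d$, makes $N$ forward and $N'$ backward products in a fixed order, at adaptively chosen vectors, and outputs $\hat v\in E$. Then, as $d\to\infty$,*

(a) *$\|\xi\|\to1$ in probability;*

(b) *$\Pr(\|\hat v-\xi\|>t)\to1$ for every $t<r^{N+1}$.*

*Proof.* All limits are in probability, and all auxiliary subspaces have dimension bounded independently of $d$. Let $D$ be as in Property 2.1. Let the subspace $S$ and the unit vector $u$ be determined by the history, including the seed. We use two observations.

(i) If $u\perp D$, then $Uu$ is conditionally uniform on the unit sphere of $(UD)^\perp$. Hence $\|P_SUu\|\to0$. Likewise, $\|P_SU^{-1}u\|\to0$ if $u\perp UD$.

(ii) Suppose that $S$ contains $q$, $D$ and $UD$. The conditional law of $U$ is invariant under conjugation by orthogonal operators fixing $S$ pointwise. So the conditional law of $U^jq$ is invariant under these operators. If $u\perp S$, the conditional mean of $\langle u,U^jq\rangle^2$ is therefore at most $1/(d-\dim S)$, and $\langle u,U^jq\rangle\to0$.

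We first show that
$$\langle q,U^jq\rangle\to0\qquad\text{for every }j\ge1. \tag{7}$$
Assume this for all smaller positive exponents. Then $q,\dots,U^{j-1}q$ are asymptotically orthonormal. Computing them reveals $U$ on $D=\operatorname{span}\{U^iq\mid 0\le i\le j-2\}$, and $\|P_DU^{j-1}q\|\to0$. Applying (i) to the normalized component of $U^{j-1}q$ orthogonal to $D$ gives (7). Since $\sum r^j<\infty$, part (a) follows.

Now follow the given procedure. Let $S$ be the span of $q$ and all queries and answers so far. Say that $S$ has *level $k$* if $\|P_SU^jq\|\to0$ for every $j>k$. Initially it has level $0$, by (7). Suppose that it has level $k$. By (ii), adjoining the next query $v$ preserves this level. We may thus assume $v\in S$, and it remains to adjoin the answer.

*Case 1: the product is forward.* If $v\in D$, nothing is added. Otherwise let $u\in S$ be the normalized component of $v$ orthogonal to $D$. The new space is $S+\mathbb R\,Uu$. By (i), its new orthonormal basis vector differs from $Uu$ by a vector whose norm tends to zero. Moreover,
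$$\langle Uu,U^jq\rangle=\langle u,U^{j-1}q\rangle\to0\qquad(j>k+1).$$
So the new space has level $k+1$.

*Case 2: the product is backward.* Use the component of $v$ orthogonal to $UD$ in the same way. Since
$$\langle U^{-1}u,U^jq\rangle=\langle u,U^{j+1}q\rangle\to0\qquad(j>k),$$
the new space still has level $k$.

Finally, adjoin $\hat v$, using (ii) again. The resulting space $S$ has level $N$. For the tail $y=\sqrt{1-r^2}\sum_{j>N}r^jU^jq$, this and (7) give
$$\|P_Sy\|\to0,\qquad\|y\|\to r^{N+1},\qquad\langle\xi,y\rangle\to r^{2N+2}.$$
Part (b) now follows from
$$\|\hat v-\xi\|\,\|y\|\ge\|\xi-P_S\xi\|\,\|y\|\ge\langle\xi,y\rangle-\langle\xi,P_Sy\rangle .\qquad\square$$

We can now prove the main result.

**Proposition 3.1.** *Let $0\le\eta\le\gamma$, $\kappa\ge8$, $0<\varepsilon<1$ and*
$$N+1<2^{-22}\chi\ln(1/\varepsilon). \tag{8}$$
*For every randomized derivative-free method with $N$ evaluations, there is an affine pair $(F,G)\in\mathcal P$ with a solution $\zeta^*$ such that, with probability at least $0.9$,*
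$$\|\hat\zeta-\zeta^*\|>\varepsilon\max\{1,\|\zeta^*\|\}. \tag{9}$$

*Proof.* Take the objects of Lemma 3.1. By (8), $r^{N+1}>\varepsilon$. Choose a $d$-dimensional subspace $E\perp e$, and let $q,U,\xi$ be as in Lemma 3.2. Put $\rho'=3\rho/2$ and $\beta=\rho'/\alpha$. On $\mathcal H=E\oplus E^\perp$, define
$$A=a(U)\oplus\alpha I,\qquad B=b(U)\oplus\beta I.$$
Note that $\max\{\sigma,2\rho\}\le s\le\alpha\le1$. The spectral theorem and Lemma 3.1(a) give, for all $v\in\mathcal H$,
$$\langle Av,v\rangle\ge s\|v\|^2,\quad\|A\|\le\alpha,\quad\|B\|\le\tfrac34,\quad\langle Av,Bv\rangle\ge\rho'\|v\|^2. \tag{10}$$
Hence the mappings
$$F(\zeta)=A\zeta+2e,\qquad G(\zeta)=B(\zeta-\xi) \tag{11}$$
form a pair in $\mathcal P$. If $\|\xi\|\le2$, then $F(\xi)\in\mathbb K$ and $G(\xi)=0$, so $\zeta^*=\xi$.

The factorization $b(\lambda)=(1-r\lambda)c(\lambda)$ yields
$$B\xi=\sqrt{1-r^2}\,c(U)q.$$
This vector can be computed with $L$ backward products. After that, each evaluation of (11) can be simulated with one forward and $L$ backward products. Apply Lemma 3.2 with $N'=(N+1)L$ and $\hat v=P_E\hat\zeta$. The event
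$$\|\xi\|\le2,\qquad\|\hat\zeta-\xi\|>\varepsilon\max\{1,\|\xi\|\}$$
has probability tending to one, jointly over $U$ and the seed. For large $d$, Fubini's theorem provides a fixed $U$ for which its probability is at least $0.9$. □

The procedure in Lemma 3.2 may depend on $d$, so the convergence there is uniform over procedures. Proposition 3.1 therefore also holds for the Lorentz cone in $\mathbb R^n$, once $n$ is large enough in terms of $N$, $\varepsilon$ and the parameters.

A method with derivatives identifies an affine pair in one evaluation. However, the pair can be altered near the query points so that its derivatives there carry no information.

**Proposition 3.2.** *Let the parameters and $N$ be as in Proposition 3.1. For every deterministic method with derivatives that makes $N$ evaluations, there is a $C^\infty$ pair in $\mathcal P$ with a solution $\zeta^*$ for which (9) holds.*

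*Proof.* Turn the method into a derivative-free one by always reporting $DF=\alpha I$, $DG=\beta I$ and zero higher derivatives. The preceding proof gives a pair (11), satisfying (10), on which this new method obeys (9). Let $\zeta_1,\dots,\zeta_N$ be its queries. We construct a pair in $\mathcal P$ with the same solution for which all the reported answers are correct.

First join $(A,B)$ to $(\alpha I,\beta I)$ by following two paths in succession:
$$\big(A,\ (1-t)B+t\rho'(A^*)^{-1}\big),\qquad\text{then}\qquad\big(C_t,\ \rho'(C_t^*)^{-1}\big),$$
where $0\le t\le1$ and $C_t=(1-t)A+t\alpha I$. Every pair on these paths satisfies (10), because $\|\rho'(C_t^*)^{-1}\|\le\rho'/s\le3/4$ and $\langle C_tv,(C_t^*)^{-1}v\rangle=\|v\|^2$.

Reparametrize the combined path as a $C^\infty$ curve $(A_t,B_t)$, $t\in\mathbb R$, equal to $(A,B)$ for $t\le0$ and to $(\alpha I,\beta I)$ for $t\ge1$. Choose $\nu>0$ such that $\nu\|\dot A_t\|\le\rho/4$ and $\nu\|\dot B_t\|\le\rho/4$ for all $t$.

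Choose $\ell>0$ so that the balls of radius $2\ell$ about the distinct query points are disjoint and contain $\zeta^*$ at most as a center. For $0<\|h\|<2\ell$, put $t(h)=\nu\ln(\ell/\|h\|)$ and
$$\tilde F(\zeta_k+h)=F(\zeta_k)+A_{t(h)}h,\qquad\tilde G(\zeta_k+h)=G(\zeta_k)+B_{t(h)}h .$$
At all other points let $(\tilde F,\tilde G)=(F,G)$. The new mappings agree with the old ones for $\|h\|\ge\ell$. Near each $\zeta_k$ they are affine, with linear parts $\alpha I$ and $\beta I$. Thus they are $C^\infty$, they give exactly the reported answers, and $\zeta^*$ remains a solution.

It remains to check membership in $\mathcal P$. We have
$$D\tilde F(\zeta_k+h)v=A_{t(h)}v-\nu\frac{\langle h,v\rangle}{\|h\|^2}\dot A_{t(h)}h,$$
and similarly for $\tilde G$. At every point, the two derivatives are therefore each within $\rho/4$ of a pair satisfying (10). This gives $\|D\tilde G\|\le1$ and
$$\langle D\tilde F\,v,D\tilde G\,v\rangle\ge\Big(\frac{3\rho}2-\frac\rho4\Big(1+\frac34+\frac\rho4\Big)\Big)\|v\|^2\ge\rho\|v\|^2. \tag{12}$$
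If $\sigma>1/128$, then $A_t\equiv I$ and $D\tilde F=I$. Otherwise $\|D\tilde F\|\le\frac34+\frac\rho4$ and $\langle D\tilde Fv,v\rangle\ge(16\sigma-\frac\rho4)\|v\|^2$. In both cases $\tilde F$ is 1-Lipschitz and $\sigma$-strongly monotone, and hence a diffeomorphism of $\mathcal H$.

Given $\zeta,\zeta'$, consider the curve $z(t)=\tilde F^{-1}(\tilde F(\zeta')+t\Delta\tilde F)$ from $\zeta'$ to $\zeta$. It satisfies $D\tilde F(z)\dot z=\Delta\tilde F$. By (12),
$$\langle\Delta\tilde F,\Delta\tilde G\rangle=\int_0^1\langle D\tilde F(z)\dot z,D\tilde G(z)\dot z\rangle\,dt\ge\rho\int_0^1\|\dot z\|^2dt\ge\rho\|\Delta\zeta\|^2 .$$
Hence $(\tilde F,\tilde G)\in\mathcal P$. □

These bounds also limit the rate at which the merit functions of [11] can be decreased. Let $\bullet$ be the Jordan product, and let $\psi$ be any of the functions $\psi_1,\psi_2,\psi_{\rm FB}$ of [11]. Consider
$$f_{\rm LT}=\tfrac12\max\{0,\langle F,G\rangle\}^2+\psi(F,G),\qquad\widehat{f_{\rm LT}}=\tfrac12\|(F\bullet G)_+\|^2+\psi(F,G).$$

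**Corollary 3.1.** *Let $\gamma=\delta=1$, and let $f$ be either of these functions. On the problems constructed in Propositions 3.1 and 3.2, inequality (9) implies $f(\hat\zeta)>\rho^2\varepsilon^4/64$.*

*Proof.* The definition of $\psi_1$ and [11, Lemmas 3.3(b) and 4.1] give
$$\|(-y)_+\|^2\le4\psi(x,y),\qquad\langle x,y\rangle\le\sqrt2\,\|(x\bullet y)_+\|.$$
In our problems $G(\zeta^*)=0$ and $\|F(\zeta^*)\|\le3$. As in the error bounds of [11], it follows that
$$\rho\|\zeta-\zeta^*\|^2\le\langle F(\zeta)-F(\zeta^*),G(\zeta)\rangle\le\langle F(\zeta),G(\zeta)\rangle+3\|(-G(\zeta))_+\|\le8\sqrt{f(\zeta)}.\qquad\square$$

## 4. A MATCHING METHOD AND THE RANGE OF SOLVABILITY

In this section we attain the lower bound. The outer iteration is He's implicit method [5], with a relative error test in the spirit of Solodov and Svaiter [10]. The inner iteration is that of Property 2.2.

An *$(n,\vartheta)$-solver* for a mapping $\Phi$ is a deterministic procedure that, given $\zeta$ and $u$, returns $\zeta'$ with
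$$\|\Phi(\zeta')-u\|\le\vartheta\|\Phi(\zeta)-u\|.$$
It may use at most $n$ derivative-free evaluations, the first of them at $\zeta$. In particular, $u$ may be chosen after that first evaluation.

**Lemma 4.1.** *Let $\Phi$ and $\Gamma$ be continuous mappings whose values at a point are obtained from one evaluation at that point. Let $\Phi$ be $s$-expanding, with $s>0$.*

(a) *If $\Phi$ is monotone and 1-Lipschitz, it has a $(2\lceil18/s\rceil,1/9)$-solver.*

(b) *If $\Phi$ has an $(n,1/9)$-solver, it is bijective.*

(c) *If $\Phi$ has an $(n,1/9)$-solver and $\Gamma$ is $(s/8)$-Lipschitz, then $\Phi+\Gamma$ has an $(n,1/4)$-solver.*

*Proof.* A continuous expanding mapping is injective and has closed range.

(a) For $t>0$, the mapping $\Phi+tI$ is Lipschitz and strongly monotone, so $\Phi(\zeta_t)+t\zeta_t=u$ has a solution. Since $s\|\zeta_t\|\le\|u-\Phi(0)\|+t\|\zeta_t\|$, we have $\Phi(\zeta_t)\to u$ as $t\downarrow0$. Hence $u=\Phi(z^*)$ for some $z^*$, and $\|\zeta-z^*\|\le\|\Phi(\zeta)-u\|/s$. Apply $\lceil18/s\rceil$ steps of Property 2.2 to $\Phi-u$, starting at $\zeta$.

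(b) Repeating the solver shows that the range is dense.

(c) Run the solver for $\Phi$ with target $u-\Gamma(\zeta)$. If $\omega=\|\Phi(\zeta)+\Gamma(\zeta)-u\|$, then $s\|\zeta'-\zeta\|\le\|\Phi(\zeta')-\Phi(\zeta)\|\le10\omega/9$. Thus
$$\|\Phi(\zeta')+\Gamma(\zeta')-u\|\le\frac\omega9+\frac{10\omega}{72}=\frac\omega4.\qquad\square$$

Now put
$$\tau=\sigma/8,\qquad Q=F+\tau G,\qquad R=F-(F-\tau G)_+ .$$
The following is the strongly monotone form of the inequality underlying [5].

**Lemma 4.2.** *Let $\gamma=\delta=1$ and $(F,G)\in\mathcal P$, and let $\zeta^*$ solve (1). Then, for every $\zeta$,*
$$\langle R(\zeta),Q(\zeta)-Q(\zeta^*)\rangle\ge\|R(\zeta)\|^2+\tau\rho\|\zeta-\zeta^*\|^2 .$$

*Proof.* By Moreau's decomposition, $F(\zeta)-R(\zeta)$ and $\tau G(\zeta)-R(\zeta)$ lie in $\mathbb K$ and are orthogonal. The same holds for $F(\zeta^*)$ and $\tau G(\zeta^*)$. With differences taken between $\zeta$ and $\zeta^*$, self-duality gives
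$$\langle\Delta F-R(\zeta),\ \tau\Delta G-R(\zeta)\rangle\le0.$$
Expand this inequality and use joint strong monotonicity. □

**Proposition 4.1.** *Let $\eta\ge0$ and $0<\varepsilon<1$. For every pair in $\mathcal P$, problem (1) has a unique solution. A deterministic derivative-free method reaches relative accuracy $\varepsilon$ on all of $\mathcal P$ with at most $836\,\chi\lceil\log_2(1/\varepsilon)\rceil$ evaluations.*

*Proof.* By Lemma 4.1(a), $F$ has an $(n,1/9)$-solver with $n\le38/\sigma$. The monotonicity of $F$ will not be used again.

By Lemma 4.1(b), $F$ is bijective. The mapping $G\circ F^{-1}$ is $(1/\sigma)$-Lipschitz and $\rho$-strongly monotone. The classical contraction argument, applied to $x\mapsto(x-tG(F^{-1}(x)))_+$ for small $t>0$, gives a solution $\zeta^*$.

By Lemma 4.1(c), $Q$ has an $(n,1/4)$-solver. Given a starting point $\zeta_0$, put $z_0=Q(\zeta_0)$ and iterate as follows:

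1. Set $z_{k+1}=z_k-R(\zeta_k)$.
2. Let $\zeta_{k+1}$ be the output of the solver for $Q$, started at $\zeta_k$ with target $z_{k+1}$.

Each iteration costs at most $n$ evaluations. Write $R_k=R(\zeta_k)$, $y_k=Q(\zeta_k)-z_k$ and $z^*=Q(\zeta^*)$. The solver guarantees $\|y_{k+1}\|\le\frac14\|y_k+R_k\|$, and so
$$2\|y_{k+1}\|^2\le\tfrac14\|y_k\|^2+\tfrac14\|R_k\|^2 .$$
Lemma 4.2 gives
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\|R_k\|^2+2\langle R_k,y_k\rangle-2\tau\rho\|\zeta_k-\zeta^*\|^2 .$$
Add these inequalities and use $2\langle R_k,y_k\rangle\le\frac34\|R_k\|^2+\frac43\|y_k\|^2$. For $V_k=\|z_k-z^*\|^2+2\|y_k\|^2$, we obtain
$$V_{k+1}\le V_k-\frac{\sigma\rho}4\|\zeta_k-\zeta^*\|^2,\qquad V_0\le\Big(\frac98\Big)^2\|\zeta_0-\zeta^*\|^2 .$$
Let $m=\lceil21/(\sigma\rho)\rceil$, and let $\bar\zeta$ be the mean of $\zeta_0,\dots,\zeta_{m-1}$. Summation and convexity yield
$$\|\bar\zeta-\zeta^*\|^2\le\frac{81}{16\sigma\rho m}\|\zeta_0-\zeta^*\|^2\le\frac14\|\zeta_0-\zeta^*\|^2 .$$
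Thus the error is halved with at most $nm\le38\cdot22/(\rho\sigma^2)=836\chi$ evaluations. Start at $0$ and perform $\lceil\log_2(1/\varepsilon)\rceil$ such stages, restarting from $\bar\zeta$ each time. □

The cubic bound extends to negative $\eta$, up to the point where solvability fails.

**Proposition 4.2.** *Let $\eta=-\theta\rho/\delta$ with $\theta>0$, and let $0<\varepsilon<1$.*

(a) *If $\theta<1$, then (1) has a unique solution for every pair in $\mathcal P$. Relative accuracy $\varepsilon$ is reached with at most $C_\theta\,\kappa^3\lceil\log_2(1/\varepsilon)\rceil$ derivative-free evaluations, where $C_\theta$ depends only on $\theta$.*

(b) *If $\theta\ge1$, then $\mathcal P$ contains a strictly feasible affine pair for which (1) has no solution.*

*Proof.* (a) Here $\sigma=\rho$, and $F$ is $\rho$-expanding. Put $s=\rho\sqrt{1-\theta^2}$. For every $t\ge0$,
$$\|\Delta F+t\Delta\zeta\|^2\ge(\rho^2-2t\theta\rho+t^2)\|\Delta\zeta\|^2\ge s^2\|\Delta\zeta\|^2.$$
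The mapping $(F+\rho I)/2$ is monotone and 1-Lipschitz. By Lemma 4.1(a), $F+\rho I$ has a $(2\lceil36/s\rceil,1/9)$-solver.

Decrease $t$ from $\rho$ to $0$ in $J=\lceil8/\sqrt{1-\theta^2}\rceil$ equal steps, each of length at most $s/8$. At each step, apply Lemma 4.1(c) and run the resulting solver twice. This gives a $(2^{J+1}\lceil36/s\rceil,1/9)$-solver for $F$. The proof of Proposition 4.1 now applies with this value of $n$.

(b) Choose a linear isometry $V$ of $\mathcal H$ into itself with $Ve=e$ and with range orthogonal to a unit vector $u$. Put $G(\zeta)=V\zeta+u$ and $F=\rho G$. This pair belongs to $\mathcal P$, and both mappings send $2e$ into the interior of $\mathbb K$. However, $\langle F(\zeta),G(\zeta)\rangle=\rho(\|\zeta\|^2+1)>0$ for all $\zeta$. □

The class in part (a) contains the class with $\eta=0$. For $\kappa\ge8$, the order $\kappa^3\log(1/\varepsilon)$ is therefore optimal there as well.

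## 5. CONCLUSIONS

Once the contraction condition (2) is removed from the hypotheses of [11], problem (1) remains uniquely solvable, but the two condition numbers multiply. For $\eta\ge0$, $\kappa\ge8$ and $\varepsilon\le1/2$, the complexity is of order $\kappa\min\{\kappa,\kappa_F\}^2\log(1/\varepsilon)$. Randomization does not lower this order for derivative-free methods, and no choice of merit function lowers it for deterministic methods with derivatives.

Two questions remain open. First, the modification in Proposition 3.2 depends on the query points, so it does not cover randomized methods with derivatives. Second, it creates large second derivatives, so it does not determine the complexity of methods with derivatives when Lipschitz constants for $DF$ and $DG$ are also prescribed.
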